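\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Causal Fairness with Censored Outcomes:\\ A Short Proof of the Influence Function Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference in survival between two demographic groups can be split into direct, indirect, and spurious parts. Ple\v{c}ko (2026) estimates these parts from right-censored data through the influence function of a counterfactual survival probability. The usual derivations of such formulas either differentiate a product integral or project onto a space of censoring martingale integrals. We give a self-contained proof that does neither. It has three steps: (1) differentiating the target as if nothing were censored; (2) writing the effect of censoring as one term that vanishes when averaged over either the event time or the censoring time; (3) proving uniqueness, and hence efficiency, by testing against one explicit score. The proof allows arbitrary covariates and event time distributions, and needs no uniform positivity bounds. Double robustness and the competing risks formula follow from the same identity.
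\end{abstract}

\section{Introduction}\label{sec:intro}
When one group of patients survives longer than another, the gap may come from group membership itself, from mediators such as illness severity, or from confounders such as age. Causal fairness analysis separates these contributions \cite{zhang,pb}, and Ple\v{c}ko \cite{plecko} recently carried it over to time-to-event outcomes. Each contribution is then a difference of two counterfactual survival probabilities, which have to be estimated from censored records.

Two theorems support this analysis. The Causal Reduction Theorem \cite[Thm.~1]{plecko} sets up the target, and follows directly from the definitions. The mathematical work lies in \cite[Thm.~2]{plecko}, which gives the influence function of the target and underlies the estimator and its confidence intervals. We take the latter as the main theorem, and we prove both. The idea is visible in a small case.

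\begin{example}[One Opportunity to Drop Out]
Let $T$ be a survival time and $I=\one(T>t)$. Suppose the censoring time $C$ is independent of $T$, and equals either a fixed $u<t$ or $\infty$. The best prediction of $I$ at time $u$ is $A=\one(T>u)P(T>t\mid T>u)$, and the inverse probability weight is $B=\one(C>u)/P(C>u)$. The usual augmented substitute for $I$ is
\[
A+(I-A)B=I+(I-A)(B-1).
\]
Its error is a centered function of $T$ times a centered function of $C$. The error is therefore orthogonal to every sum $\alpha(T)+\beta(C)$. By independence, every score of the model is such a sum.
\end{example}

In continuous time the product becomes an integral, and the reasoning is unchanged. Our contributions are as follows:
\begin{enumerate}[label=(\roman*)]
\item We prove the influence function theorem (Thm.~\ref{thm:if}) using the quotient rule, Bayes' rule, and Fubini's theorem.
\item We replace the computation of the tangent space by one pointwise inequality (Lem.~\ref{lem:unique}).
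\item We obtain double robustness (Prop.~\ref{prop:dr}) and the competing risks formula (Cor.~\ref{cor:cr}) from the same identity, and amend two side statements of \cite[Appx.~C]{plecko}.
\end{enumerate}

\subsection{Related Work}
Without censoring, the influence function of the mediation functional is due to Tchetgen Tchetgen and Shpitser \cite{ts}. Our Lem.~\ref{lem:full} is their calculation with one more conditioning. Survival outcomes are treated in \cite{tt}, and recently in \cite{beclin,deng}. Augmented inverse probability of censoring weighting goes back to Robins and Rotnitzky \cite{rr}, and our Eq.~\eqref{eq:key} is a rewriting of their identity. Checking an influence function through its conditional expectations given the latent data is a standard idea \cite[Sec.~25.5]{vdv}, as is the link between double robustness and orthogonality to scores \cite{vdlr}. The double robustness of the censoring transformation appears in \cite{rubin}, and Eq.~\eqref{eq:rho} is a case of the bias formula of Sandqvist \cite[Thm.~2.1]{sandqvist}. It is also known that models of this kind are locally unrestricted \cite{gill}. What we add is the short route through these facts, and the proof of Lem.~\ref{lem:unique}, which we have not seen elsewhere. None of the cited results is used in our proofs.

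\subsection{Preliminaries}\label{sec:prelims}
The standard fairness model (SFM) has a binary attribute $X$, confounders $Z$, mediators $W$, an event time $T\in[0,\infty)$, and a censoring time $C\in(0,\infty]$. The covariates take values in any standard Borel spaces, and we put $V=(X,Z,W)$. The pair $(X,Z)$ is generated from a noise variable $U_{XZ}$, and
\[
W\gets f_W(X,Z,U_W),\qquad T\gets f_T(V,U_T),\qquad C\gets f_C(V,U_C),
\]
where $U_{XZ}$, $U_W$, and $(U_T,U_C)$ are independent. Subscripts such as $W_x$ denote potential responses. We observe $O=(V,M,\delta)$, with $M=\min\{T,C\}$ and $\delta=\one(T\le C)$. We write $S(u)=P(T>u\mid V)$ and $G(u)=P(C>u\mid V)$, leaving $V$ implicit. Almost surely, $S(u)>0$ for all $u<T$. A fraction whose indicator vanishes is read as zero, and $\int_0^t$ means $\int_{(0,t]}$.

\section{The Influence Function -- Non-Informative Censoring}\label{sec:main}
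We begin with the two statements of \cite{plecko} that define the target. The proofs leading to Thm.~\ref{thm:if} are all in Appx.~\ref{app:proofs}.

\begin{theorem}[Causal Reduction {\cite[Thm.~1]{plecko}}]\label{thm:red}
In the SFM, let $\Phi=\phi(P(T\mid V))$ for a measurable real functional $\phi$. Then $\Phi$ can be added to the model as a node with parents $X,Z,W$, no noise variable, and mechanism $f_\Phi(v)=\phi(P(T\mid V=v))$.
\end{theorem}

Fix $t$ and three values $x_y,x_w,x_z$ of $X$, not necessarily distinct. Take $\Phi=S(t)$, and let $\psi=\ex[\Phi_{x_y,W_{x_w}}\mid X=x_z]$. Define three averaging operators
\[
E_yf=\ex[f\mid X=x_y,Z,W],\qquad E_wf=\ex[f\mid X=x_w,Z],\qquad E_zf=\ex[f\mid X=x_z].
\]
We assume that $P(x_y\mid Z,W)$, $P(x_w\mid Z)$, and $P(x_z)$ are almost surely positive, so that these are defined. Put $I=\one(T>t)$, $\mu=E_yI$, and $\nu=E_w\mu$.

\begin{proposition}[Identification {\cite[Prop.~1]{plecko}}]\label{prop:id}
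In the SFM, $\psi=E_z\nu=E_zE_wE_yI$.
\end{proposition}

From now on, as in \cite[Thm.~2]{plecko}, $T\ci C\mid V$ and $C$ has a conditional hazard $h_C$. In particular, $T\ne C$ almost surely. The formula below divides by $G(t)$, so we assume $G(t)>0$ almost surely. (This is needed only where $X=x_y$, and all statements involving $1/G$ may be read on that event.) The law of $O$ then determines $\psi$, because $P(M\in du,\delta=0\mid V)=P(M>u\mid V)h_C(u)\,du$ and $P(M>t\mid V)=S(t)G(t)$.

\paragraph{Scores and Influence Functions.}
The likelihood factors into the laws of $V$, of $T$ given $V$, and of $C$ given $V$, so scores are additive. Accordingly, we use the submodels
\begin{equation}\label{eq:paths}
dP_\eps\propto e^{\eps s}\,dP,\qquad s=\alpha(V,T)+\beta(V,C),\qquad \alpha,\beta\text{ bounded and measurable}.
\end{equation}
Each $P_\eps$ satisfies the assumptions above, since $e^{\eps s}$ factors and $P_\eps$ has the same null sets as $P$. The score of the observed data is $\ex[s\mid O]-\ex s$. An \emph{influence function} of $\psi$ is a square-integrable function $D$ of $O$ such that
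\begin{equation}\label{eq:def}
\dot\psi:=\frac{d}{d\eps}\psi(P_\eps)\Big|_{\eps=0}=\ex[Ds]\qquad\text{for every $s$ in \eqref{eq:paths}}.
\end{equation}
Taking $s=1$ gives $\ex D=0$, so this is the usual definition \cite[Sec.~25.3]{vdv}. An influence function is \emph{efficient} if it lies in the $L^2$ closure of the observed scores.

To state the theorem, define the weights
\[
\omega_z=\frac{\one(X=x_z)}{P(x_z)},\quad
\omega_w=\frac{\one(X=x_w)}{P(x_z)}\frac{P(x_z\mid Z)}{P(x_w\mid Z)},\quad
\omega_y=\frac{\one(X=x_y)}{P(x_z)}\frac{P(x_z\mid Z)}{P(x_w\mid Z)}\frac{P(x_w\mid Z,W)}{P(x_y\mid Z,W)},
\]
and the observable substitute for $I$,
\begin{equation}\label{eq:Y}
Y=\frac{\one(M>t)}{G(t)}
+\underbrace{\frac{\one(M\le t,\delta=0)\,S(t)}{S(M)G(M)}}_{\xi_1}
-\underbrace{S(t)\int_0^t\frac{\one(M\ge u)\,h_C(u)}{S(u)G(u)}\,du}_{\xi_2}.
\end{equation}

\begin{theorem}[Influence Function of $\psi$ {\cite[Thm.~2]{plecko}}]\label{thm:if}
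The function
\begin{equation}\label{eq:D}
D=\omega_y(Y-\mu)+\omega_w(\mu-\nu)+\omega_z(\nu-\psi),
\end{equation}
provided its variance is finite, is the unique influence function of $\psi$, and it is efficient.
\end{theorem}

Eq.~\eqref{eq:D} is the formula of \cite{plecko} with the ratios $\lambda$ written out. Finite variance is left implicit there. It loses no generality, since without it $\psi$ has no influence function (Appx.~\ref{app:assumptions}). The proof has three steps.

\paragraph{Step 1: Ignoring Censoring.}
By Prop.~\ref{prop:id}, $\psi$ consists of three nested averages of a bounded variable. Each average contributes one term to the derivative.

\begin{lemma}[Uncensored Derivative]\label{lem:full}
Let $D^\circ$ be Eq.~\eqref{eq:D} with $I$ in place of $Y$. Then $D^\circ$ is integrable, and $\dot\psi=\ex[D^\circ s]$ for every $s$ in \eqref{eq:paths}.
\end{lemma}

\paragraph{Step 2: Separating $T$ from $C$.}
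The error $Y-I$ is bilinear in a function of $T$ and a function of $C$, and each of these has a mean that is constant in time.

\begin{lemma}[Doubly Centered Error]\label{lem:key}
Let $A_u=\one(T>u)S(t)/S(u)$ and $B_u=\one(C>u)/G(u)$. Then
\begin{equation}\label{eq:key}
Y-I=\int_0^t(A_t-A_u)\,dB_u,
\end{equation}
and $\ex[Y-I\mid V,T]=\ex[Y-I\mid V,C]=0$.
\end{lemma}

\paragraph{Step 3: Uniqueness.}
A function of $O$ depends on $T$ and $C$ only through the one that comes first. We can therefore match its sign with an additive score, by giving more weight to the earlier time.

\begin{lemma}[Scores Determine Functions of $O$]\label{lem:unique}
If $g=g(V,M,\delta)$ is integrable and $\ex[gs]=0$ for every $s$ in \eqref{eq:paths}, then $g=0$ almost surely.
\end{lemma}

\paragraph{Double Robustness.}
The proof in \cite{plecko} also shows that $Y$ remains unbiased when one of $S,G$ is misspecified. This can be read off Eq.~\eqref{eq:key}. Let hats denote fixed working versions of $S$, $G$, $\nu$, and the propensities, and the quantities built from them. We assume that $\hat S(t)>0$, that $\hat G$ has a hazard, and that $1/\hat G(t)$, $\hat\nu$, $\hat\omega_y$, $\hat\omega_w$ are bounded.

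\begin{proposition}[Exact Bias]\label{prop:dr}
We have
\begin{equation}\label{eq:rho}
\rho:=\ex[\hat Y\mid V]-S(t)=\int_0^t\Big(S(t)-S(u)\frac{\hat S(t)}{\hat S(u)}\Big)\,d\Big(\frac{G}{\hat G}\Big)(u),
\end{equation}
which vanishes if $\hat S=S$ or $\hat G=G$. The bias of $\hat\omega_y(\hat Y-\hat\mu)+\hat\omega_w(\hat\mu-\hat\nu)+\omega_z\hat\nu$ for $\psi$ is
\begin{equation}\label{eq:bias}
\ex[\hat\omega_y\rho]+\ex[(\hat\omega_y-\omega_y)(\mu-\hat\mu)]+\ex[(\hat\omega_w-\omega_w)(\hat\mu-\hat\nu)].
\end{equation}
\end{proposition}

The proof is in Appx.~\ref{app:dr}. The bias is zero if $\hat S$ and $\hat\nu$ are correct, or if the propensities and one of $\hat S,\hat G$ are correct. Correct propensities alone are not enough, contrary to a remark at the end of \cite[Appx.~C]{plecko}. For instance, $S(u)=G(u)=e^{-u}$ and $\hat S=\hat G=1$ on $[0,t]$ leave a bias of $(1-e^{-t})^2/2$.

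\subsection{The Influence Function under Competing Risks}
Now let $T$ be the time of the first of several events and $J$ its type, with $(T,J)\ci C\mid V$. We observe $\delta=J$ if $T\le C$, and $\delta=0$ otherwise. In \eqref{eq:paths}, $\alpha$ may depend on $J$ as well. Let $F(u)=P(T\le u,J=k\mid V)$ and $q(u)=(F(t)-F(u))/S(u)$. Define $\mu$, $\nu$, and $\psi=E_z\nu$ from $I=\one(T\le t,J=k)$.

\begin{corollary}[Cumulative Incidence]\label{cor:cr}
Thm.~\ref{thm:if} holds in this setting with
\begin{equation}\label{eq:cr}
Y=\frac{\one(M\le t,\delta=k)}{G(M)}+\frac{\one(M\le t,\delta=0)\,q(M)}{G(M)}-\int_0^t\frac{\one(M\ge u)\,q(u)h_C(u)}{G(u)}\,du.
\end{equation}
\end{corollary}

This augmentation is familiar from treatment effect estimation \cite{ozenne}. The formula in \cite[Appx.~C.1]{plecko} keeps only the first term of Eq.~\eqref{eq:cr}. By uniqueness, the other two cannot in general be dropped when $G$ is unknown.

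\section{Comparison -- Earlier Derivations}
The argument in \cite[Appx.~C]{plecko} applies a product rule to a sum over discrete values of $(Z,W)$. It inserts the influence function of the conditional survival probability without deriving it, and then verifies double robustness by two separate computations. Complete derivations of the inserted formula usually take one of two routes.

\emph{Route I (Differentiating the Hazard).} One writes $S$ as a product, or product integral, of observed hazards, and differentiates both the product and the hazards \cite{reid,westling,beclin}. The result is expressed through the event hazard, and a further identity is needed to reach the form \eqref{eq:Y} \cite{survivor}. In our proof $\psi$ is differentiated as a function of the latent law, where no hazard appears.

\emph{Route II (Projecting the Weighted Outcome).} One starts from the inverse probability weighted outcome, describes the censoring tangent space as a space of martingale integrals, and computes the projection onto it \cite{rr,vdlr,tsiatis}. Recent versions are \cite[Appx.~B]{sandqvist} and \cite[Appx.~C]{mao}. In our proof the projection is replaced by the fact that $A_u$ has constant mean, and the description of the tangent space by inequality \eqref{eq:sign}. No filtration or martingale property is used.

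Since we differentiate only averages of bounded variables, we also do not need the uniform lower bounds on propensities or censoring probabilities assumed in \cite{westling,sandqvist,deng}.

\paragraph{Limitations \& Future Work.}
Thm.~\ref{thm:red} already has a proof of a few lines in \cite{plecko}, and we claim no real gain there. The copula bounds for informative censoring \cite[Thm.~3]{plecko} are a separate result, which we do not treat. Asymptotic normality of the cross-fitted estimator requires rate conditions on the terms of Eq.~\eqref{eq:bias}, and is not part of Thm.~\ref{thm:if}. It would be useful to find a test score as simple as ours for censoring that depends on time-varying covariates.

\begin{thebibliography}{99}\small
\bibitem{baer} B.~R. Baer and R.~L. Strawderman. On a theory of martingales for censoring. arXiv:2403.02840, 2024.
\bibitem{beclin} M.-F. Beclin and T.-T. Vo. Privacy-preserving causal meta-mediation analysis with survival outcomes. arXiv:2609.11685, 2026.
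\bibitem{deng} Y.~Deng, P.~Gilbert, Y.~Fong, and B.~Zhang. Causal mediation analysis for a time-to-event endpoint in the presence of competing events. arXiv:2611.13327, 2026.
\bibitem{gill} R.~D. Gill, M.~J. van der Laan, and J.~M. Robins. Coarsening at random: characterizations, conjectures, counter-examples. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}. Springer, 1997.
\bibitem{mao} L.~Mao. Aalen--Johansen as an augmented IPCW estimator. arXiv:2611.32026, 2026.
\bibitem{survivor} \emph{On causal inference for the survivor function}. arXiv:2507.16691, 2025.
\bibitem{ozenne} B.~Ozenne, T.~Scheike, L.~St{\ae}rk, and T.~Gerds. On the estimation of average treatment effects with right-censored time to event outcome and competing risks. arXiv:1907.12912, 2019.
\bibitem{plecko} D.~Ple\v{c}ko. Causal fairness for survival analysis. arXiv:2605.11362, 2026.
\bibitem{pb} D.~Ple\v{c}ko and E.~Bareinboim. Causal fairness analysis. \emph{Foundations and Trends in Machine Learning}, 17(3), 2024.
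\bibitem{reid} N.~Reid. Influence functions for censored data. \emph{Annals of Statistics}, 9:78--92, 1981.
\bibitem{rr} J.~M. Robins and A.~Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}. Birkh\"auser, 1992.
\bibitem{rubin} D.~Rubin and M.~J. van der Laan. A doubly robust censoring unbiased transformation. \emph{International Journal of Biostatistics}, 3(1), Article 4, 2007.
\bibitem{sandqvist} O.~L. Sandqvist. A doubly robust learner for regression and inference with right-censored outcomes. \emph{Scandinavian Journal of Statistics}, 53:1176--1188, 2026. arXiv:2411.04909.
\bibitem{tt} E.~J. Tchetgen Tchetgen. On causal mediation analysis with a survival outcome. \emph{International Journal of Biostatistics}, 7(1), 2011.
\bibitem{ts} E.~J. Tchetgen Tchetgen and I.~Shpitser. Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \emph{Annals of Statistics}, 40:1816--1845, 2012.
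\bibitem{tsiatis} A.~A. Tsiatis. \emph{Semiparametric Theory and Missing Data}. Springer, 2006.
\bibitem{vdlr} M.~J. van der Laan and J.~M. Robins. \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer, 2003.
\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{westling} T.~Westling, A.~Luedtke, P.~Gilbert, and M.~Carone. Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602, 2021.
\bibitem{zhang} J.~Zhang and E.~Bareinboim. Fairness in decision-making -- the causal explanation formula. In \emph{AAAI}, 2018.
\end{thebibliography}

\appendix
\section*{\centering Technical Appendices}

\section{Proofs}\label{app:proofs}

\begin{proof}[Thm.~\ref{thm:red} Proof]
A conditional law given $V$ is by definition a function of $V$, and hence so is its image $\Phi=f_\Phi(V)$ under $\phi$. The equation $\Phi\gets f_\Phi(X,Z,W)$ contains no noise variable, and adding it changes no other equation.
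\end{proof}

\begin{proof}[Prop.~\ref{prop:id} Proof]
By Thm.~\ref{thm:red}, $\Phi_{x_y,W_{x_w}}=\mu(Z,f_W(x_w,Z,U_W))$. Since $U_W\ci(X,Z)$, its mean given $(X,Z)$ does not depend on $X$. Evaluating that mean at $X=x_w$ gives $\nu(Z)$. Now apply $E_z$.
\end{proof}

\begin{proof}[Lem.~\ref{lem:full} Proof]
Under $P_\eps$, each operator $E\in\{E_y,E_w,E_z\}$ becomes $f\mapsto E[fe^{\eps s}]/E[e^{\eps s}]$. By the quotient rule, its derivative at $\eps=0$ is $f\mapsto E[(f-Ef)s]$. In $\psi=E_zE_wE_yI$, all integrands and their $\eps$-derivatives are uniformly bounded for $|\eps|\le1$, so we may differentiate one operator at a time:
\begin{equation}\label{eq:leibniz}
\dot\psi=E_zE_wE_y[(I-\mu)s]+E_zE_w[(\mu-\nu)s]+E_z[(\nu-\psi)s].
\end{equation}
For bounded $f$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\ex[\omega_zf]=E_zf,\qquad \ex[\omega_wf]=\ex[\omega_zE_wf],\qquad \ex[\omega_yf]=\ex[\omega_wE_yf]
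\end{equation}
(condition on $Z$ in the second identity and on $(Z,W)$ in the third). So the right side of \eqref{eq:leibniz} is $\ex[D^\circ s]$. Taking $f=1$ shows that the non-negative weights have mean one, so $D^\circ$ is integrable.
\end{proof}

\begin{proof}[Lem.~\ref{lem:key} Proof]
Fix $V$. The path $B$ starts at $1$, follows $1/G$ until time $C$, and then drops to $0$. Thus, on $(0,t]$,
\begin{equation}\label{eq:dB}
dB_u=\frac{\one(C\ge u)\,h_C(u)\,du-d\one(C\le u)}{G(u)}.
\end{equation}
Integrating $A_u$ against the two parts gives $\int_0^tA_u\,dB_u=\xi_2-\xi_1$. Also $A_t=I$, so $\one(M>t)/G(t)=A_tB_t=I+\int_0^tA_t\,dB_u$. Subtracting yields \eqref{eq:key}.

Now $A$ depends only on $T$, and $B$ only on $C$, and these are independent. Fubini's theorem applies, since $0\le A_u\le1$ and $B$ has total variation at most $2/G(t)$ on $[0,t]$. Averaging \eqref{eq:key} over $T$ gives zero, because $A_u$ has mean $S(t)$ for every $u\le t$. Averaging over $C$ gives zero, because both parts of \eqref{eq:dB} have mean $h_C(u)\,du$.
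\end{proof}

\begin{proof}[Lem.~\ref{lem:unique} Proof]
Take $s=e^{-T}\sgn g(V,T,1)+e^{-C}\sgn g(V,C,0)$, where the second term is zero if $C=\infty$. The term belonging to the earlier time equals $e^{-M}\sgn g$. Therefore
\begin{equation}\label{eq:sign}
gs\ \ge\ |g|\,\big(e^{-\min\{T,C\}}-e^{-\max\{T,C\}}\big).
\end{equation}
The bracket is almost surely positive, since $T\neq C$. So $\ex[gs]=0$ forces $g=0$ almost surely.
\end{proof}

\begin{proof}[Thm.~\ref{thm:if} Proof]
The difference $D-D^\circ=\omega_y(Y-I)$ is integrable, and $\omega_y$ is a function of $V$. By Lem.~\ref{lem:key}, the difference is orthogonal to both $\alpha(V,T)$ and $\beta(V,C)$. Hence $\ex[Ds]=\ex[D^\circ s]=\dot\psi$ by Lem.~\ref{lem:full}, and $D$ is an influence function. The difference of any two influence functions is zero by Lem.~\ref{lem:unique}. Finally, the projection of $D$ onto the closure of the observed scores also satisfies \eqref{eq:def}, so it equals $D$, and $D$ is efficient.
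\end{proof}

\section{Double Robustness and Competing Risks}\label{app:dr}

\begin{proof}[Prop.~\ref{prop:dr} Proof]
Identity \eqref{eq:key} was proved path by path, so it holds with hats. Given $V$, the paths $\hat A$ and $\hat B$ are independent, with means $S(u)\hat S(t)/\hat S(u)$ and $G(u)/\hat G(u)$. Replacing each by its mean gives \eqref{eq:rho}. As $\hat\omega_y$ vanishes unless $X=x_y$, the expression in the proposition has mean
\[
\ex[\hat\omega_y(\rho+\mu-\hat\mu)+\hat\omega_w(\hat\mu-\hat\nu)+\omega_z\hat\nu].
\]
By \eqref{eq:bayes}, $\psi=\ex[\omega_w\mu]=\ex[\omega_y(\mu-\hat\mu)+\omega_w(\hat\mu-\hat\nu)+\omega_z\hat\nu]$. The difference is \eqref{eq:bias}.
\end{proof}

\begin{proof}[Cor.~\ref{cor:cr} Proof]
Take $A_u=\one(T\le u,J=k)+\one(T>u)q(u)$. Then $0\le A_u\le1$, $A_t=I$, and $\ex[A_u\mid V]=F(t)$ for $u\le t$. Since $A_t-A_u=\one(T>u)(I-q(u))$ and $T\ne C$,
\[
I+\int_0^t(A_t-A_u)\,dB_u=I\,B_{\min\{T,t\}}-\int_0^t\one(T>u)q(u)\,dB_u.
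\]
By \eqref{eq:dB}, this is the $Y$ of Eq.~\eqref{eq:cr}, so \eqref{eq:key} holds. The remaining arguments for Lems.~\ref{lem:full}--\ref{lem:unique} and Thm.~\ref{thm:if} apply with $(T,J)$ in place of $T$, and with $g(V,T,J)$ in place of $g(V,T,1)$.
\end{proof}

\section{Remarks on the Assumptions}\label{app:assumptions}
Neither remark is needed for the proof of Thm.~\ref{thm:if}.

\paragraph{Finite Variance Is Necessary.}
Integration by parts turns \eqref{eq:key} into $Y-I=\int_0^t(B_{u-}-1)\,dA_u$. The path $A$ increases within $[0,1]$ and then drops to zero, so its total variation is at most $2$. Also $\ex[\,|B_{u-}-1|\mid V,T]\le2$. Hence $\ex[\,|Y-I|\mid V]\le4$, and $D$ is always integrable. Only integrability was used to prove $\dot\psi=\ex[Ds]$ and Lem.~\ref{lem:unique}. So if $\psi$ has any influence function, it equals $D$, and $D$ has finite variance.

\paragraph{Censoring without a Hazard.}
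The law of $C$ may in fact be arbitrary, as long as $G(t)>0$. Let $d\Lambda(u)=-dG(u)/G(u-)$. In $\xi_2$, replace $\one(M\ge u)h_C(u)\,du$ by $\one(T>u,C\ge u)\,d\Lambda(u)$. This indicator is observable, since the event is $\{M>u\}\cup\{M=u,\delta=0\}$; see \cite{baer} for its role. Eq.~\eqref{eq:dB} holds with $d\Lambda$ in place of $h_C\,du$, and Lem.~\ref{lem:key} follows as before.

In Lem.~\ref{lem:unique}, replace the weights $e^{-T}$ and $e^{-C}$ by $e^{-T}+G(T-)$ and $e^{-C}+G(C)$. The first is strictly larger when $T<C$, and the second when $C<T$. A tie almost surely occurs at an atom of the conditional law of $C$, where the first is strictly larger, in agreement with $\delta=1$. So the observed term still determines the sign of $s$.

\end{document}
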